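# Profile Likelihood Biclustering When the Columns Cannot Be Recovered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biclustering is often applied to matrices with few rows and very many columns. A fixed fraction of the columns is then mislabeled, and the fitted block means are inconsistent. We ask whether the row clusters can still be trusted. For Gaussian errors, we prove that maximum profile likelihood recovers the row classes exactly, with a fixed number of rows and an arbitrarily weak signal, under an identifiability condition that holds generically. No other error distribution with finite variance gives the Gaussian criterion this property, and the correctly specified Bernoulli likelihood also fails. Robustness returns when the number of rows grows and small clusters are excluded. For Gaussian errors we also compute the exponent of the row misclassification rate and the threshold for exact recovery. In the balanced checkerboard model, biclustering beats one-way $k$-means exactly when its column error rate is below a constant, about 11.8%.

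## 1. Introduction

Consider an $m\times n$ data matrix whose rows and columns fall into unknown classes. The rows might be a few dozen animals and the columns many thousands of genes. Flynn and Perry (2020) proposed estimating both partitions by maximizing a profile likelihood. They proved that both estimates are consistent, even under a misspecified likelihood, when $n/m$ has a finite positive limit.

Their microarray example, however, has 39 rows and 17,864 columns. Each gene is labeled from 39 observations, however many genes are measured. The column labels are thus incidental parameters in the sense of Neyman and Scott (1948), and maximizing over such labels biases the fitted means (Bryant and Williamson, 1978; Serov et al., 2026). The rows are then compared with wrong means over wrong column groups. *Does profile likelihood find the right rows anyway, and does clustering the columns help or hurt?*

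Our first contribution is to show that the answer depends on the error distribution. With Gaussian errors, the incidental parameters bias the means but not the row partition. With any other error distribution, the same criterion selects a wrong partition in some block models. Our second contribution is an exact formula for the row error exponent, which also covers one-way $k$-means and so allows a sharp comparison.

The existing guarantees for likelihood-based biclustering that we know of need both sides of the matrix to be recoverable. This is the setting of Brault et al. (2020), and of the optimal error rates of Zhou and Amini (2020). Even et al. (2025) ask when column structure helps row clustering and answer up to logarithmic factors. Their guarantee for least-squares biclustering requires separated columns, and otherwise they switch to one-way $k$-means. Sharp thresholds for one-way clustering are due to Ndaoud (2022) and Chen and Yang (2021), and Bunea et al. (2020) show that $k$-means on variables can fail under unequal variances. Our scaling is the "strong signal regime" of Montanari and Wu (2022), who study spectral and Bayes-optimal estimation.

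Our proofs combine the confusion matrix method of Bickel and Chen (2009) with the compactness argument of Pollard (1981). Terada (2014) used the latter to show that reduced $k$-means converges to its population optimum. Our task is to identify the optimum and to control the criterion near it. The closest results of the first kind are subspace theorems for principal points of location mixtures (Yamamoto and Shinozaki, 2000; Matsuura and Kurata, 2011).

Section 2 sets up the problem and Section 3 gives the main ideas informally. Section 4 states the theorems, Section 5 compares biclustering with $k$-means, and Section 6 concludes. All proofs are in the appendix.

## 2. Estimation problem and criterion functions

Let $c\in[K]^m$ and $d\in[L_0]^n$ be the row and column classes, and suppose that
$$X_{ij}=m^{-1/2}B_{c_id_j}+\xi_{ij},\tag{2.1}$$
with independent centered errors. The factor $m^{-1/2}$ keeps the information in each column bounded. When $m$ is fixed it is only a choice of units.

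We fit $K$ row clusters and $L$ column clusters, and $L$ need not equal $L_0$. For labels $g\in[K]^m$ and $h\in[L]^n$, let $\hat p_k$ and $\hat q_l$ be the cluster proportions and $\bar X_{kl}$ the block means. The criteria of Flynn and Perry are
$$F_f(g,h)=\sum_{k,l}\hat p_k\hat q_l\,f(\bar X_{kl}),$$
with $f$ convex. We write $F$ for the Gaussian criterion, $f(x)=x^2/2$. Unless stated otherwise, $(\hat g,\hat h)$ maximizes $F$ over all labelings with nonempty row clusters. The set of labelings with all proportions above $\varepsilon$ is denoted by $\mathcal J_\varepsilon$.

Put $r(g)=\#\{i:g_i\ne c_i\}$. We name the fitted row clusters so as to minimize $\hat r=r(\hat g)$. The row confusion matrix has entries $C_{ak}=m^{-1}\#\{i:c_i=a,\ g_i=k\}$.

The column labels can be eliminated. Let $U_g$ be the $m\times K$ matrix whose columns are the cluster indicators scaled to unit length. Reduce column $X_j$ to $Y_j(g)=U_g^TX_j$. For a configuration $\theta=(\theta_1,\dots,\theta_L)$ of points in $\mathbb R^K$, define
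$$\phi_\theta(y)=\max_l\{\theta_l^Ty-|\theta_l|^2/2\},\qquad H(g,\theta)=\frac1n\sum_j\phi_\theta(Y_j(g)).$$
The maximum is attained at $T_\theta(y)$, the point of $\theta$ nearest to $y$. We call $\{y:T_\theta(y)=\theta_l\}$ cell $l$. Since
$$mF(g,h)=\max_\theta\frac1n\sum_j\{\theta_{h_j}^TY_j(g)-|\theta_{h_j}|^2/2\},\tag{2.2}$$
the pair $(\hat g,\hat\theta)$ maximizes $H$, where $\hat\theta_l$ is the mean of $Y_j(\hat g)$ over column cluster $l$.

One-way $k$-means on the rows maximizes $\sum_j|Y_j(g)|^2$. We include it as the case $L=\infty$, in which $\phi_\theta(y)=|y|^2/2$, $T_\theta(y)=y$, and $\theta$ takes a single dummy value.

## 3. Heuristic justification

Let $p$ and $q$ be the limiting class proportions. Draw a column class $d_*$ from $q$, draw $Z\sim N(0,I_K)$ independently, and set
$$\nu=(\sqrt{p_a}\,B_{ad_*})_{a\le K},\qquad Y=\nu+Z.$$
With standard Gaussian errors, $Y$ is a typical column reduced with the true row labels. The argument has three steps, which the appendix makes precise.

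*Wrong row labels contract the signal and leave the noise unchanged.* Under labels $g$, a typical reduced column is $A_g\nu+Z$, where $A_g=U_g^TU_c$ is a contraction, that is, $\|A_g\|_{\rm op}\le1$. So $H(g,\theta)$ is close to $G(A_g,\theta)$, where
$$G(A,\theta)=\mathbb E\,\phi_\theta(A\nu+Z).$$

*The population criterion is self-consistent.* The function $A\mapsto\sup_\theta G(A,\theta)$ is convex and is constant on orthogonal matrices. Every contraction is an average of orthogonal matrices, so $A=I$ is a maximizer. This uses no separation between the column classes.

*Near the truth, the rows decouple.* Put $w_{ab}=e_a/\sqrt{p_a}-e_b/\sqrt{p_b}$, so that $w_{ab}^T\nu=B_{ad_*}-B_{bd_*}$. Define
$$s_{ab}=\mathbb E[(w_{ab}^T\nu)(w_{ab}^TT_\theta(Y))],\qquad v_{ab}=\mathbb E[(w_{ab}^TT_\theta(Y))^2].\tag{3.1}$$
At an optimal $\theta$, moving one row from class $a$ to cluster $b$ changes $mH$ by approximately a $N(-s_{ab}/2,\ v_{ab}m/n)$ variable. The chance that the move helps is about $\exp\{-(n/m)s_{ab}^2/(8v_{ab})\}$.

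## 4. Rigorous theoretical results

Let $G^*=\max_\theta G(I,\theta)$ and let $\Theta$ be the set of maximizers. These are the sets of $L$ principal points of $Y$ (Flury, 1990). For $\theta\in\Theta$, the limiting column confusion matrix $D_\theta$ has entries $[D_\theta]_{tl}=\Pr(d_*=t,\ Y\in\text{cell }l)$.

### 4.1. Assumptions

**(C1)** $K\ge2$, $L_0$, $L$ and $B$ are fixed. The class proportions converge to positive vectors $p$ and $q$, and $\gamma=n/m\to\infty$. The number of rows may be constant.

**(C2)** For each $\theta\in\Theta$, the rows of $BD_\theta$ are distinct. For $L=\infty$, this means that the rows of $B$ are distinct.

**(C3)** The errors are $N(0,1)$.

Unit variance is no restriction, since rescaling $X$ does not change $\hat g$. Condition (C2) says that the row classes still differ after averaging over the fitted column clusters. Without it, the population criterion cannot separate some pair of classes (Remark A.4).

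**Proposition 4.1.** *Suppose that the rows of $B$ are distinct. Each of the following implies (C2):*

1. *the row averages, that is, the entries of $Bq$, are distinct;*
2. *every $D_\theta$ has rank $L_0$;*
3. *$L=L_0=2$ and the two columns of $B$ differ.*

The first condition holds for all $B$ outside finitely many hyperplanes. Neither the first nor the third involves the size of $B$.

### 4.2. Consistency

**Theorem 4.2.** *Assume (C1)–(C3). For every $\delta>0$ there is $\beta>0$ such that $\Pr(\hat r>\delta m)\le e^{-\beta n}$ for all large $n$. In particular, if $m$ is fixed, the row partition is recovered exactly except with exponentially small probability.*

The conclusion for fixed $m$ characterizes the Gaussian distribution.

**Theorem 4.3.**

*(a) Let the errors be i.i.d. from any non-Gaussian law with mean zero and variance one. There is a model (2.1), with $m$ fixed, $L=L_0$, distinct row averages and distinct columns of $B$, for which $\Pr(\hat r=0)\to0$ as $n\to\infty$.*

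*(b) Let the entries be independent Bernoulli variables, and maximize $F_f$ with $f(x)=x\log x+(1-x)\log(1-x)$ and $K=L=2$. For each fixed $m\ge4$ there is $\delta>0$ such that, if all means are within $\delta$ of $1/2$, then with probability tending to one a fitted row cluster consists of a single row. This holds whatever the true classes are.*

The failure in (a) comes from clustering the columns. The one-way criterion depends only on second moments, so for fixed $m$ it has the same limit under all these error laws. Both counterexamples exploit small row clusters. If those are excluded and $m$ grows, however slowly, robustness to misspecification returns.

**Theorem 4.4.** *Assume (C1) and (C2), with $L<\infty$ and $m\to\infty$, and add a constant $\mu$ to the means in (2.1). Suppose that the $\xi_{ij}^2$ are uniformly integrable and $\max_{i,j}|\mathbb E\xi_{ij}^2-1|\to0$. Let $f$ be twice continuously differentiable near $\mu$, with $f''(\mu)>0$. Then for every sufficiently small fixed $\varepsilon>0$, a maximizer of $F_f$ over $\mathcal J_\varepsilon$ satisfies $\hat r/m\to0$ in probability.*

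After rescaling, this covers Bernoulli and Poisson data with means $\mu+m^{-1/2}B_{c_id_j}$.

### 4.3. The error exponent

With the notation (3.1), set
$$J(\theta)=\min_{a\ne b}\frac{s_{ab}^2}{8v_{ab}},\qquad J_-=\min_{\theta\in\Theta}J(\theta),\qquad J_+=\max_{\theta\in\Theta}J(\theta).$$

**Theorem 4.5.** *Assume (C1)–(C3), with $L\le\infty$ and $m\to\infty$. Then $0<J_-\le J_+<\infty$. For any $0<J'<J_-$ and $J''>J_+$,*
$$\Pr\left(\lfloor me^{-J''\gamma}\rfloor\le\hat r\le me^{-J'\gamma}\right)\to1.$$
*Hence $\Pr(\hat r=0)$ tends to one if $\liminf n/(m\log m)>1/J_-$, and to zero if $\limsup n/(m\log m)<1/J_+$.*

If the principal points are unique up to order, then $J_-=J_+$ and the threshold is sharp. An oracle who knows $B$ and the column classes separates classes $a$ and $b$ with exponent $\mathbb E(w_{ab}^T\nu)^2/8$. Profile likelihood multiplies this by the squared cosine, in $L^2$, between the true contrast $w_{ab}^T\nu$ and the fitted contrast $w_{ab}^TT_\theta(Y)$.

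## 5. Comparison with one-way clustering

In the simulations of Flynn and Perry, where $1/2\le n/m\le2$, profile likelihood did at least as well as $k$-means. On wide matrices the order can reverse. Let $\Phi$ be the standard normal distribution function.

**Corollary 5.1.** *Let $K=L_0=2$, $p=q=(1/2,1/2)$, and $B=\lambda\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ with $\lambda>0$. For both $L=2$ and $L=\infty$ we have $J_-=J_+$, with respective values*
$$J_{\rm PL}=\frac{\lambda^2}{2}\{2\Phi(\lambda)-1\}^2,\qquad J_{\rm KM}=\frac{\lambda^2}{2}\cdot\frac{\lambda^2}{1+\lambda^2}.$$
*There is a unique $\lambda_*$ such that $J_{\rm PL}<J_{\rm KM}$ for $\lambda<\lambda_*$ and $J_{\rm PL}>J_{\rm KM}$ for $\lambda>\lambda_*$.*

Numerically, $\lambda_*\approx1.19$. Biclustering mislabels a limiting fraction $1-\Phi(\lambda)$ of the columns, which is about $0.118$ at $\lambda_*$. Its estimate of $\lambda$ tends to $\mathbb E|\lambda+Z_1|$, which always exceeds $\lambda$.

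The value $J_{\rm KM}$ agrees with the minimax exponent of Ndaoud (2022) for unstructured centers. Above $\lambda_*$, therefore, an inconsistent column partition is enough to beat that benchmark. As $\lambda\to0$, the ratio $J_{\rm PL}/J_{\rm KM}$ tends to $2/\pi$.

As $L\to\infty$, the optimal quantization error $\mathbb E|T_\theta(Y)-Y|^2$ tends to zero, so $J_\pm\to J_{\rm KM}$. Below $\lambda_*$, a sufficiently large number of column clusters thus gives strictly better row clusters than the true number does.

## 6. Discussion

On a wide matrix, profile likelihood can recover the rows while getting both the columns and the block means wrong. With a fixed number of rows, this rests on the rotational invariance of Gaussian noise. With many rows, the central limit theorem supplies that invariance.

The results concern global maximizers and do not show that a local search finds them. The exponent is proved only for Gaussian errors. If several sets of principal points have different values of $J$, Theorem 4.5 gives an interval rather than a single exponent.

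## Appendix A. Proofs

Let $m_a$ be the size of row class $a$, and put $\nu_j=(\sqrt{m_a/m}\,B_{ad_j})_a$. Writing $\xi_j$ for the $j$th column of errors, we have
$$Y_j(g)=A_g\nu_j+U_g^T\xi_j,\qquad [A_g]_{ka}=C_{ak}\big/\sqrt{\hat p_km_a/m}.$$
We write $W_2$ for the quadratic Wasserstein distance, and "w.h.p." for "with probability tending to one."

### A.1. Population criterion

Let $\omega_g$ be the $W_2$ distance between the empirical law of $(\nu_j,U_g^T\xi_j)_{j\le n}$ and the law of $(\nu,Z)$. Put $\omega=\max_g\omega_g$.

**Lemma A.1.** *Assume (C1) and (C3). For each $t>0$, $\Pr(\omega>t)\le e^{-nt^2/16}$ for large $n$. On $\{\omega\le1\}$,*
$$\max_g\frac1n\sum_j|Y_j(g)|^2=O(1),\qquad G(A_{\hat g},\hat\theta)\ge G^*-O(\omega).$$

*Proof.* The law of $\omega_g$ does not depend on $g$. By the law of large numbers $\omega_g\to0$ in probability, and its second moment is bounded, so $\mathbb E\omega_g\to0$. Also, $\omega_g$ is an $n^{-1/2}$-Lipschitz function of the errors. Gaussian concentration gives $\Pr(\omega>t)\le K^me^{-nt^2/8}$ for large $n$. This proves the first claim, since $m=o(n)$.

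We have $2\phi_\theta(y)=|y|^2-|y-T_\theta(y)|^2$, and both $|y|$ and $|y-T_\theta(y)|$ are 1-Lipschitz. For each of these two functions, the $L^2$ norms under the empirical law of $Y_j(g)$ and under the law of $A_g\nu+Z$ differ by at most $\sqrt2\,\omega$. These norms are bounded at $(c,\theta^*)$ for a fixed $\theta^*\in\Theta$. They are also bounded at $(\hat g,\hat\theta)$, because $H(\hat g,\hat\theta)\ge0$. Hence
$$G(A_{\hat g},\hat\theta)+O(\omega)\ge H(\hat g,\hat\theta)\ge H(c,\theta^*)\ge G^*-O(\omega).\qquad\square$$

### A.2. Self-consistency

We use three elementary facts for $L<\infty$.

*Compactness.* Suppose that $A_n\to A$ and that $G(A_n,\theta_n)$ has a finite limit. Along a subsequence, each point of $\theta_n$ converges or escapes to infinity. Not all escape, since otherwise $G\to-\infty$. By dominated convergence, $G(A_n,\theta_n)\to G(A,\theta)$, where $\theta$ consists of the finite limits. Adding a new point strictly increases $G(A,\theta)$, because $A\nu+Z$ has a positive density. Taking $A_n=I$ shows that $\Theta$ is nonempty and compact, and that its members have $L$ distinct points.

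*Centroids.* For $\theta\in\Theta$ we have $\theta_l=\mathbb E[Y\mid Y\in\text{cell }l]$. Otherwise, moving $\theta_l$ to this mean would increase $G$.

*Strict convexity.* Put $\bar\phi_\theta(y)=\mathbb E\phi_\theta(y+Z)$. If the numbers $w^T\theta_l$ are not all equal, then $\bar\phi_\theta$ is strictly convex on every line with direction $w$. Indeed, $\phi_\theta$ has a kink on every such line. So for $t\neq0$, the continuous nonnegative function $\phi_\theta(y+tw)+\phi_\theta(y-tw)-2\phi_\theta(y)$ is positive on an open set, and all its Gaussian averages are positive.

**Lemma A.2.** *For every contraction $A$ and every $\theta$, $G(A,\theta)\le G^*$. If equality holds and (C2) is satisfied, then no $w_{ab}$ with $a\ne b$ lies in the range of $I-A^TA$.*

*Proof.* For $L=\infty$ we have $2G(A,\theta)=\mathbb E|A\nu|^2+K$. Equality forces $(I-A^TA)\nu=0$ almost surely. The claim follows because $w_{ab}^T\nu$ is not identically zero.

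Let $L<\infty$. The function $G$ is convex in $A$, and $G(OA,O\theta)=G(A,\theta)$ for orthogonal $O$. By the singular value decomposition, $A$ is a convex combination of orthogonal matrices. This proves the inequality.

Suppose equality holds. Write $A=OP$ with $P=(A^TA)^{1/2}$ and replace $\theta$ by $O^T\theta$, so that $G(P,\theta)=G^*$. Since $P$ is the midpoint of the contractions $I$ and $2P-I$, convexity gives $\theta\in\Theta$.

Suppose that $w=w_{ab}$ lies in the range of $I-P^2$, which is also the range of $I-P$. Then $P\pm tww^T$ are contractions for small $t>0$, so convexity forces
$$G(P\pm tww^T,\theta)=G^*.$$
As $w^T\nu\ne0$ with positive probability, strict convexity shows that the $w^T\theta_l$ have a common value $\alpha$. Then $G(P\pm tww^T,\theta)=G^*\pm t\alpha\,\mathbb Ew^T\nu$, so $\alpha\,\mathbb Ew^T\nu=0$.

The cells are invariant under translation along $w$, so the cell containing $Y$ is independent of $w^TZ$. The centroid property gives
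$$[BD_\theta]_{al}-[BD_\theta]_{bl}=\mathbb E[w^T\nu;\ Y\in\text{cell }l]=\alpha\Pr(Y\in\text{cell }l).$$
Summing over $l$ yields $\mathbb Ew^T\nu=\alpha$, and hence $\alpha=0$. Rows $a$ and $b$ of $BD_\theta$ are then equal, contrary to (C2). $\square$

**Lemma A.3.** *Assume (C1) and (C2). For each $\delta>0$ there is $t>0$ such that the following holds for large $n$. If $G(A_g,\theta)\ge G^*-t$, and the labels of $g$ are named so as to minimize $r(g)$, then $r(g)\le\delta m$ and $\operatorname{dist}(\theta,\Theta)\le\delta$.*

*Proof.* Otherwise there are counterexamples with $n\to\infty$ and $G(A_{g_n},\theta_n)\to G^*$. Pass to a subsequence along which $A_{g_n}\to A$ and the confusion matrices converge to $C$. By the compactness argument and Lemma A.2, no point of $\theta_n$ escapes. So we may assume that $\theta_n\to\theta$ with $G(A,\theta)=G^*$.

For $x\in\mathbb R^K$, the quantity $x^T(I-A_g^TA_g)x$ is the sum of squares of the vector $U_cx$ within the clusters of $g$. It equals
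$$\sum_k\sum_{a<b}\frac{C_{ak}C_{bk}}{\hat p_k}\left(\frac{x_a}{\sqrt{m_a/m}}-\frac{x_b}{\sqrt{m_b/m}}\right)^2.$$
In the limit, $I-A^TA\succeq C_{ak}C_{bk}\,w_{ab}w_{ab}^T$. Lemma A.2 then gives $C_{ak}C_{bk}=0$ for all $k$ and $a\ne b$.

All $K$ rows of $C$ are nonzero, so $C$ is diagonal up to a permutation of its columns. By the choice of names it is diagonal. Thus $r(g_n)/m\to0$, $A=I$ and $\theta\in\Theta$, which is a contradiction. $\square$

**Remark A.4.** Fix $\theta\in\Theta$ and $w=w_{ab}$. The convex function $t\mapsto G(I-tww^T,\theta)$ has derivative $-s_{ab}$ at zero, so
$$G(I-ww^T/|w|^2,\theta)\ge G^*-s_{ab}/|w|^2.$$
Under (C2), the left side is less than $G^*$ by Lemma A.2. Hence $s_{ab}>0$.

Suppose instead that rows $a$ and $b$ differ in $B$ but agree in $BD_\theta$. Then $s_{ab}=0$, the left side equals $G^*$, and the proof of Lemma A.2 gives $w^T\theta_l=0$ for all $l$. This optimal fit assigns identical block means to the two classes, so rows can be exchanged between them at no cost.

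*Proof of Proposition 4.1.* The first condition suffices because $BD_\theta\mathbf 1=Bq$. The second is immediate.

For the third, $D_\theta$ is singular only if $(\theta_1-\theta_2)^T\nu$ is constant. Suppose that it is. Translate $\nu$ and $\theta$ so that $\mathbb E\nu=0$, which preserves optimality. By the centroid property, both points are then multiples of $\theta_1-\theta_2$. So $\theta_l^T\nu=0$ and $G(I,\theta)=G(0,\theta)$. Let $O$ rotate the two points onto the line containing the two values of $\nu$. Strict convexity and Jensen's inequality give $G(I,O\theta)>G(0,O\theta)=G(0,\theta)$, contrary to optimality. $\square$

### A.3. Consistency

*Proof of Theorem 4.2.* Combine Lemmas A.1 and A.3. For fixed $m$, take $\delta<1/m$. $\square$

The same lemmas show that $\hat\theta$ approaches $\Theta$ and that the empirical law of $Y_j(\hat g)$ approaches the law of $Y$. Cell probabilities are bounded below on $\Theta$. So for small $\varepsilon$ the maximizer lies in $\mathcal J_\varepsilon$ w.h.p., and imposing that restriction changes nothing in the limit.

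*Proof of Theorem 4.4.* Shift the data and $f$ so that $\mu=0$. We use the vector contraction inequality of Maurer (2016): for a 1-Lipschitz $\varphi:\mathbb R^K\to\mathbb R$, a finite set of arrays $(y_j)_{j\le n}$, and independent random signs,
$$\mathbb E\max_y\sum_j\sigma_j\varphi(y_j)\le\sqrt2\,\mathbb E\max_y\sum_{j,k}\sigma_{jk}y_{jk}.$$
Symmetrize and apply this to $\pm\varphi$, with the zero matrix adjoined to the matrices $U_g$. Their columns have length at most one, so
$$\mathbb E\max_g\Big|\frac1n\sum_j\{\varphi(Y_j(g))-\mathbb E\varphi(Y_j(g))\}\Big|\le\frac{O(1)}n\,\mathbb E\Big|\sum_j\sigma_jX_j\Big|=O(\gamma^{-1/2}).\tag{A.1}$$
Taking $\varphi(y)=|y|$ shows that $\max_gn^{-1}\sum_j|Y_j(g)|$ is w.h.p. bounded by a constant. On that event, the functions $H(g,\cdot)$ are uniformly Lipschitz on bounded sets.

By Lindeberg's theorem, $U_g^T\xi_j$ converges to $Z$ in law, with convergence of second moments. This is uniform over $j$ and over $g$ with all proportions above $\varepsilon$. Apply (A.1) to multiples of $\phi_\theta$ on a finite net. It follows that $H(g,\theta)-G(A_g,\theta)\to0$ in probability, uniformly over such $g$ and bounded $\theta$.

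On $\mathcal J_\varepsilon$, the column cluster means of $Y_j(g)$ are w.h.p. uniformly bounded, so $\bar X_{kl}=O(m^{-1/2})$. With $\bar X$ the grand mean, Taylor's theorem gives, uniformly on $\mathcal J_\varepsilon$,
$$mF_f(g,h)=mf(0)+mf'(0)\bar X+f''(0)\,mF(g,h)+o(1).$$

Fix $\theta^*\in\Theta$, and let $h^*$ assign each $Y_j(c)$ to its nearest point of $\theta^*$. If $\varepsilon$ is below all $p_a$ and all cell probabilities of $\theta^*$, then $(c,h^*)\in\mathcal J_\varepsilon$ w.h.p. By (2.2), the maximizer of $F_f$ and its cluster means $\hat\theta$ satisfy
$$H(\hat g,\hat\theta)\ge mF(\hat g,\hat h)\ge mF(c,h^*)-o(1)\ge H(c,\theta^*)-o(1).$$
So $G(A_{\hat g},\hat\theta)\to G^*$ in probability, and Lemma A.3 applies. $\square$

### A.4. Inconsistency

*Proof of Theorem 4.3(a).* For a random vector $W$, put $\mathcal E_L(W)=\inf_\theta\mathbb E\min_l|W-\theta_l|^2$. Its square root is 1-Lipschitz in $W_2$. We use the classical fact that the Gaussian is the hardest source to quantize, through Shannon's rate–distortion theorem (Gallager, 1968, Chapter 9; Berger, 1971):

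- Let $x,x_1,x_2,\dots$ be i.i.d. with finite variance. If some coupling $(x,V)$ has mutual information less than $R$, then $\limsup_NN^{-1}\mathcal E_{\lceil e^{RN}\rceil}(x_1,\dots,x_N)\le\mathbb E(x-V)^2$.
- For $Z\sim N(0,I_K)$, $\mathcal E_L(Z)\ge KL^{-2/K}$.

Let $x$ have the error law, and put $V=(x+Z_1)/2$ with $Z_1$ independent of $x$. Then $\mathbb E(x-V)^2=1/2$. The variable $x+Z_1$ has variance 2, and its characteristic function shows that it is not Gaussian. Its differential entropy is therefore strictly below that of $N(0,2)$, which gives $I(x;V)<\frac12\log2$.

Choose $R$ strictly between these two numbers, and let $L=\lceil e^{R(K-1)}\rceil$. Since $e^{-2R}>1/2$, we can fix $K$ so large that
$$\mathcal E_L(x_1,\dots,x_{K-1},Z_1)\le\mathcal E_L(x_1,\dots,x_{K-1})+1<\mathcal E_L(Z).$$

Let $c$ have $K$ classes of equal size, and let $g$ have $K-1$ singletons and one large cluster. As $m\to\infty$, the central limit theorem gives $U_c^T\xi_j\to Z$ and $U_g^T\xi_j\to(x_1,\dots,x_{K-1},Z_1)$ in $W_2$. Fix $m$ so large that $\mathcal E_L(U_g^T\xi_j)<\mathcal E_L(U_c^T\xi_j)$.

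Take $q$ uniform and $B=tB_0$, where $B_0$ is $K\times L$ with distinct columns and distinct row averages. For any row labeling $g'$, the law of large numbers in $W_2$ gives
$$2\max_\theta H(g',\theta)\to\mathbb E|W|^2-\mathcal E_L(W),\qquad W=A_{g'}\nu+U_{g'}^T\xi_1,$$
in probability. As $t\to0$, this limit tends to $K-\mathcal E_L(U_{g'}^T\xi_1)$. So for a small fixed $t>0$, the labeling $g$ strictly beats $c$ w.h.p. $\square$

*Proof of Theorem 4.3(b).* Let $(W,\ell)\in\{0,1\}^m\times\{1,2\}$ be a uniformly chosen column together with its label. The quantity $-mF_f$ is a continuous function of the law of $(W,\ell)$. Writing $\operatorname{Ent}$ for Shannon entropy, we have for any such law
$$-mF_f\ge\sum_i\operatorname{Ent}(W_i\mid\ell)\ge\operatorname{Ent}(W\mid\ell)\ge\operatorname{Ent}(W)-\log2.$$
The first step is concavity of entropy within each row cluster.

If $W$ is uniform, the right side is $(m-1)\log2$. Suppose that equality holds throughout. By the last step, $\ell$ is a balanced function of $W$, so given $\ell=1$ the vector $W$ is uniform on half of the cube. By the middle step, this half is a product set, so one coordinate is constant and the others are fair. By the first step, coordinates in the same row cluster have equal conditional means. The constant coordinate is therefore alone in its cluster.

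By compactness, $-mF_f>(m-1)\log2$ for all labelings without a singleton row cluster, whenever the empirical law of the columns is close enough to uniform. For small $\delta$ this holds w.h.p. On the other hand, isolating row 1 and labeling the columns by their first entry always gives $-mF_f\le(m-1)\log2$. $\square$

### A.5. The error exponent

Fix $\theta^*\in\Theta$. Write $T=T_{\theta^*}$ and $Y_j=Y_j(c)$, and evaluate $s_{ab}$ and $v_{ab}$ at $\theta^*$. Take auxiliary independent vectors $Z_j'\sim N(0,I_K)$, and set
$$\tilde\xi_j=\xi_j+U_c(Z_j'-U_c^T\xi_j).$$
These vectors are i.i.d. $N(0,I_m)$ and are independent of $(Y_j)_j$. For $b\ne c_i$, define
$$\zeta_{ib}=\frac{\sqrt m}{n}\sum_j\tilde\xi_{ij}\,w_{bc_i}^TT(Y_j)-\frac{s_{c_ib}}2.$$
Given $(Y_j)_j$, the vectors $(\zeta_{ib})_b$ are independent over $i$. For $c_i=a$, conditionally,
$$\zeta_{ib}\sim N(-s_{ab}/2,\ \hat v_{ab}/\gamma),\qquad\hat v_{ab}=\frac1n\sum_j(w_{ab}^TT(Y_j))^2,\tag{A.2}$$
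and $\hat v_{ab}\to v_{ab}$ in probability.

**Lemma A.5.** *In the setting of Theorem 4.5, put $r_0=\lceil me^{-J''\gamma}\rceil$. For each $\eta>0$ there is $\delta>0$ such that w.h.p., simultaneously for all $r(g)\le\delta m$ and $|\theta-\theta^*|\le\delta$,*
$$\Big|m\{H(g,\theta)-H(c,\theta)\}-\sum_{i:g_i\ne c_i}\zeta_{ig_i}\Big|\le\eta\max\{r(g),r_0\}.$$

*Proof.* Put $\bar r=\max\{r(g),r_0\}$ and $x=\bar r/m$, so that $x\le\delta$ for large $n$. In this proof, $o(\cdot)$ refers to letting $n\to\infty$ and then $\delta\to0$, uniformly in $g$, $\theta$ and $j$.

*Step 1: the matrices.* Let $N_g=m^{-1/2}\sum_{i:g_i\ne c_i}e_iw_{g_ic_i}^T$, an $m\times K$ matrix. If $g_i=c_i$, row $i$ of $U_g-U_c$ is $O(x/\sqrt m)$. Otherwise it differs from row $i$ of $N_g$ by $o(m^{-1/2})$. Thus, in Frobenius norm,
$$N_g=O(\sqrt x),\qquad U_g-U_c-N_g=o(\sqrt x),\qquad N_g^TU_c=O(x).\tag{A.3}$$
Expanding the entries of $A_g$ gives
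$$[A_g]_{ba}=\frac{C_{ab}}{\sqrt{p_ap_b}}+o(x)\quad(a\ne b),\qquad[A_g]_{aa}=1-\sum_{b\ne a}\frac{C_{ab}+C_{ba}}{2p_a}+o(x).$$
Hence $A_g-I=O(x)$ and
$$A_g+A_g^T-2I=-\sum_{a\ne b}C_{ab}\,w_{ab}w_{ab}^T+o(x).\tag{A.4}$$

*Step 2: the mean.* The gradient $\nabla\bar\phi_\theta(y)=\mathbb ET_\theta(y+Z)$ is jointly continuous near $\theta^*$. The derivative of $G(\cdot,\theta^*)$ at $I$ is therefore $S=\mathbb E[T(Y)\nu^T]$. Since $I$ maximizes $G(\cdot,\theta^*)$ over orthogonal matrices, $S$ is orthogonal to all skew-symmetric matrices, and so it is symmetric. By (A.4),
$$\begin{aligned}\mathbb E\{H(g,\theta)-H(c,\theta)\}&=\frac1n\sum_j\{\bar\phi_\theta(A_g\nu_j)-\bar\phi_\theta(\nu_j)\}\\&=\langle S,A_g-I\rangle+o(x)=-\frac1{2m}\sum_{i:g_i\ne c_i}s_{c_ig_i}+o(x).\end{aligned}$$

*Step 3: the remainder.* Put $\Delta_j=Y_j(g)-Y_j$ and
$$R_j=\phi_\theta(Y_j+\Delta_j)-\phi_\theta(Y_j)-T(Y_j)^TN_g^T\tilde\xi_j.$$
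The last term has mean zero. By Step 2, the expression inside the absolute value in the lemma equals $(m/n)\sum_j(R_j-\mathbb ER_j)+o(\bar r)$. Since $T_\theta$ is a subgradient of $\phi_\theta$,
$$R_j=\int_0^1\{T_\theta(Y_j+u\Delta_j)-T(Y_j)\}^T\Delta_j\,du+T(Y_j)^T(\Delta_j-N_g^T\tilde\xi_j).$$

By Step 1, the Gaussian vectors $\Delta_j$ and $\Delta_j-N_g^T\tilde\xi_j$ have $L^4$ norms $O(\sqrt x)$ and $o(\sqrt x)$. The term in braces has $L^4$ norm $o(1)$, uniformly in $u$. This is clear for $L=\infty$. For $L<\infty$, the map $(\theta,y)\mapsto T_\theta(y)$ is bounded, and it is continuous at $(\theta^*,y)$ for $y$ outside finitely many hyperplanes. The claim follows because $Y_j\sim N(\nu_j,I)$ with $\nu_j$ bounded.

Thus $V_j=(R_j-\mathbb ER_j)/\sqrt x$ satisfies $\mathbb EV_j^2=o(1)$. Moreover,
$$|R_j|\le O(1)\,(1+|Y_j|+|\Delta_j|)\,(|\Delta_j|+|N_g^T\tilde\xi_j|).$$
The two factors are sub-Gaussian with scales $O(1)$ and $O(\sqrt x)$, so $\mathbb Ee^{t_0|V_j|}\le2$ for a constant $t_0>0$. For $|t|\le t_0/4$, the Cauchy–Schwarz inequality gives
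$$\mathbb Ee^{tV_j}\le1+\tfrac12t^2(\mathbb EV_j^2)^{1/2}\big(\mathbb EV_j^2e^{t_0|V_j|/2}\big)^{1/2}\le e^{o(1)t^2}.$$
Given any constant $\Lambda>0$, apply Chernoff's bound with $t=6\Lambda\sqrt x/\eta$. For small $\delta$ and large $n$,
$$\Pr\Big(\frac mn\Big|\sum_j(R_j-\mathbb ER_j)\Big|>\frac{\eta\bar r}3\Big)\le2e^{-(2\Lambda-o(1))nx}\le2e^{-\Lambda\gamma\bar r}.\tag{A.5}$$

*Step 4: uniformity.* At most $(eKm/\bar r)^{\bar r}$ labelings have a given value of $\bar r$. For $L<\infty$, take an $m^{-2}$-net of the ball around $\theta^*$ with at most $(3m^2)^{KL}$ points. We have
$$\log m\le\bar r\log(em/\bar r)\le\bar r(1+J''\gamma).$$
So there are $e^{O(\gamma\bar r)}$ pairs of a labeling and a net point, with a constant that does not depend on $\delta\le1$. For large $\Lambda$, the sum of (A.5) over all pairs and all $\bar r\ge1$ tends to zero.

On $\{\omega\le1\}$, moving $\theta$ to the net changes $mH(g,\theta)$ by $O(1/m)$ for every $g$, by Lemma A.1. This error and the $o(\bar r)$ term are each at most $\eta\bar r/3$ for small $\delta$ and large $n$. $\square$

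*Proof of Theorem 4.5.* By Remark A.4, $s_{ab}>0$, and hence $v_{ab}>0$. Both are continuous on the compact set $\Theta$, so $0<J_-\le J_+<\infty$.

For each $\theta^*\in\Theta$, choose $0<\eta<\min_{a\ne b}s_{ab}/4$ such that
$$\frac{(s_{ab}/2-2\eta)^2}{2v_{ab}}>J'\ \text{ for all pairs},\qquad\frac{(s_{ab}/2+4\eta)^2}{2v_{ab}}<J''\ \text{ for some pair}.\tag{A.6}$$
Take $\delta$ from Lemma A.5. Finitely many of the resulting open balls cover $\Theta$. By Lemmas A.1 and A.3, w.h.p. $\hat\theta$ lies in one of them and $\hat r/m$ is below all their radii. It therefore suffices to argue on the event that $\hat\theta$ lies in one given ball and the conclusion of Lemma A.5 holds there.

*Upper bound.* If $\hat r<r_0$, then $\hat r<me^{-J''\gamma}$ and we are done. Otherwise, $H(\hat g,\hat\theta)\ge H(c,\hat\theta)$ gives $\sum_{i:\hat g_i\ne c_i}\zeta_{i\hat g_i}\ge-\eta\hat r$. Hence
$$\eta\hat r\le\sum_i\sum_{b\ne c_i}(\zeta_{ib}+2\eta)_+.$$
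For $W\sim N(0,\sigma^2)$ and $u>0$, we have $\mathbb E(W-u)_+\le\sigma e^{-u^2/(2\sigma^2)}$. By (A.2) and (A.6), the conditional mean of the right side is w.h.p. $o(me^{-J'\gamma})$. Markov's inequality gives the upper bound.

*Lower bound.* We may assume that $me^{-J''\gamma}\ge1$, so that $r_0\le2me^{-J''\gamma}$. Take a pair $(a,b)$ satisfying the second part of (A.6), and count the rows of class $a$ with $\zeta_{ib}>4\eta$. By (A.2), this count is conditionally binomial, and its mean divided by $r_0$ tends to infinity in probability. So the count exceeds $2r_0$ w.h.p.

Suppose that $\hat r<r_0$. Then $\hat g$ labels at least $r_0$ of these rows correctly. Move $r_0$ of them to cluster $b$, and call the result $g'$. Since $r(g')\le2r_0\le\delta m$, Lemma A.5 applies to both labelings and gives
$$m\{H(g',\hat\theta)-H(\hat g,\hat\theta)\}\ge4\eta r_0-2\eta r_0-\eta r_0>0.$$
This contradicts the optimality of $(\hat g,\hat\theta)$.

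The statements on exact recovery follow by taking $J'$ and $J''$ close to $J_-$ and $J_+$. $\square$

### A.6. The checkerboard

*Proof of Corollary 5.1.* Here $\nu=\pm\lambda u$, where $u=(1,-1)^T/\sqrt2$, and $w_{12}=2u$. Condition (C2) holds by Proposition 4.1. For $L=\infty$ we get $s_{12}=4\lambda^2$ and $v_{12}=4(1+\lambda^2)$, which gives $J_{\rm KM}$.

For $L=2$, write the points as $z\pm\alpha e$ with $|e|=1$ and $\alpha\ge0$. Put $W=|e^TY|$ and $\psi(t)=\mathbb E\max(W,t)$. By the symmetry of $Y$,
$$2G(I,\theta)=2\alpha\,\psi(|e^Tz|)-\alpha^2-|z|^2.$$
The best $\alpha$ is $\psi(|e^Tz|)$, with value $\psi(|e^Tz|)^2-|z|^2$.

The density of $W$ is proportional to $e^{-y^2/2}\cosh(\lambda'y)$, where $\lambda'=\lambda|e^Tu|$. Its negative logarithmic derivative, $y-\lambda'\tanh(\lambda'y)$, is convex on $[0,\infty)$ and vanishes at zero. So the density increases up to some point and is log-concave beyond it. On both ranges, the hazard rate $\chi$ of $W$ is nondecreasing.

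Put $Q(t)=\Pr(W\le t)=\psi'(t)$. For $t>0$, monotonicity of $\chi$ gives
$$Q(t)<t\chi(t),\qquad\psi(t)\le t+\frac{1-Q(t)}{\chi(t)}.$$
Together these yield $\psi(t)\psi'(t)<t$, so $\psi(t)^2-t^2$ is strictly decreasing. The optimum therefore has $z=0$. Since $\psi(0)=\mathbb E|\lambda'+Z_1|$ is strictly increasing in $\lambda'$, it also has $e=\pm u$.

The principal points are thus $\pm\kappa u$, with $\kappa=\mathbb E|\lambda+Z_1|$. Hence $s_{12}=4\kappa\lambda\{2\Phi(\lambda)-1\}$ and $v_{12}=4\kappa^2$, which gives $J_{\rm PL}$.

Finally, the function $2\Phi(\lambda)-1-\lambda/\sqrt{1+\lambda^2}$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $2\Phi'(\lambda)(1+\lambda^2)^{3/2}-1$. That expression starts negative, increases to a positive value at $\sqrt2$, and then decreases to $-1$. So the function is first negative and then positive, with exactly one positive zero. $\square$
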